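# Globally Optimal Stackelberg Control in Series-Parallel Congestion Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what it costs to replace stationarity by global optimality in Stackelberg (leader–follower) control of congestion games. One population of selfish users crosses a series-parallel network of size $n$ with strictly increasing piecewise-affine latencies. The leader sets $k$ controls, which act affinely on the tolls of at most $r\ge k$ edges, and minimizes total travel time or a quadratic objective. We give an exact algorithm whose running time has exponent $O(k\log(2r/k))$. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor for all $k\le r$ once $r$ exceeds a constant. This holds even when every latency has slope one, and even for approximating total travel time within a factor $2^n$. With one control and unrestricted $r$, the problem is solvable in quasi-polynomial time and, under ETH, is neither polynomial nor NP-hard. Unconditionally, the equilibrium map has $n^{\Theta(k\log(2r/k))}$ affine pieces in the worst case, for $18\le r\le n^c$ and a constant $c>0$. The lower bounds use exponentially large numbers and fixed tolls on the uncontrolled edges.

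## 1 Introduction

The operator of a road or communication network usually has few price instruments. A single tariff may move the tolls of many links at once, after which users settle at a new Wardrop equilibrium. Masiha, Elahi, Kiyavash and Thiran (2026) showed that a zeroth-order method finds a generalized Goldstein stationary point of the operator's objective. We ask how far this guarantee can be strengthened, and we answer the question for global optimality on series-parallel networks.

**Problem formulation.** The leader picks $\theta\in\Theta\subseteq\mathbb R^k$. At load $y_e$, edge $e$ costs $\ell_e(y_e)+\tau_e(\theta)$. The latency $\ell_e$ is strictly increasing and piecewise affine, and the toll $\tau_e$ is affine. At most $r$ tolls depend on $\theta$. One unit of demand travels from source to sink and induces the equilibrium load $y^\star(\theta)$. The leader minimizes the hyper-objective $\Phi(\theta)=F(\theta,y^\star(\theta))$, where $F$ is total travel time or a quadratic.

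**Main challenge: the equilibrium map can have many pieces.** The function $\Phi$ is quadratic wherever $y^\star$ is affine, so global optimization depends on the number of such pieces. Masiha et al. (2026, Example E.1) obtain $2(n-2)$ kinks on $n$ parallel links with one control. That is essentially the maximum for parallel links with affine costs (Example 2.5). Once series and parallel compositions are nested, a switch in one subnetwork changes the demand on the others.

**Prior work: enumerating equilibrium supports.** The closest work is that of Griesbach, Hoefer, Klimm and Koglin (2022), who consider affine costs with parametric offsets. On parallel links with a fixed number of parameters, they enumerate all supports in polynomial time. On general networks, they show that one parameter can produce exponentially many supports. For our problem on series-parallel networks, we know of no earlier subexponential exact algorithm or superpolynomial time lower bound, even for $k=1$. Appendix A discusses further work and the origins of our techniques.

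**Our approach: few patterns per subnetwork, and programs with one register.** For the upper bound, we show that a subnetwork with two interfaces has only polynomially many behaviors at any fixed $\theta$. We merge such subnetworks in about $\log(2r/k)$ rounds, and each round cuts the parameter space by polynomially many hyperplanes. For the lower bound, we make the equilibrium run an invertible program with one real register. By undoing its own steps, such a program extracts $d$ digits of a control, in an arbitrarily large base, while reading that control only $O(3^d)$ times.

**Contributions.** Write
$$\chi=\chi(k,r):=k\log_2(2r/k),$$
and let $|I|$ be the input length.

- We compute a global minimizer of $\Phi$ in time $|I|^{O(\chi)}$ and show that $y^\star$ has $n^{O(\chi)}$ pieces (Theorem 5.1).
- For $18\le r\le n^c$, we construct networks with unit slopes and $n^{\Omega(\chi)}$ pieces. Total travel time has as many separated local minimizers (Theorem 5.2).
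- Under ETH, time $|I|^{\Omega(\chi)}$ is necessary once $r$ exceeds a constant (Theorem 5.3). The optimal exponent is therefore $\Theta(r)$ for $r$ independent tolls and $\Theta(\log r)$ when one control drives them all.

Both lower bounds use exponentially large numbers and fixed tolls on the other edges (Remark 5.4).

Section 2 sets up the model. Section 3 describes the algorithm, and Section 4 describes the hard networks. Section 5 states the guarantees. Proofs are in Appendices B–E.

## 2 Problem Setting

### 2.1 Series-Parallel Congestion Games

A series-parallel network is a single directed edge, or the series or parallel composition of two such networks. Its *decomposition tree* has the edges as leaves and one binary node for each composition.

**Assumption 2.1 (Edge costs).** Edge $e$ has cost $c_e(y;\theta)=\ell_e(y)+\tau_e(\theta)$. The latency $\ell_e$ is continuous on $[0,\infty)$ and has finitely many affine segments, all of positive slope. The toll $\tau_e$ is affine. All data are rational.

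Let $n\ge2$ be the total number of segments, which is the number of edges when latencies are affine. An edge is *controlled* if its toll is not constant. There are at most $r$ controlled edges, and $1\le k\le r\le n$.

### 2.2 Wardrop Equilibrium and Patterns

**Definition 2.2 (State).** A *state* assigns a flow $x_v\ge0$ and a cost $\lambda_v$ to every tree node $v$, subject to the following conditions. Here $v',v''$ are the children of $v$.

- At a leaf $e$: $\lambda_e=c_e(x_e;\theta)$.
- At a series node: $x_v=x_{v'}=x_{v''}$ and $\lambda_v=\lambda_{v'}+\lambda_{v''}$.
- At a parallel node: $x_v=x_{v'}+x_{v''}$ and $\lambda_v=\min\{\lambda_{v'},\lambda_{v''}\}$. A child of cost above $\lambda_v$ has zero flow.

The flow at the root is the *demand*. The next proposition is standard, and we prove it in Appendix B.

**Proposition 2.3 (States are equilibria).** Fix $\theta$ and a series-parallel network $H$. Every demand $x\ge0$ has a unique state, and its leaf flows are the Wardrop equilibrium load. All flows and costs are continuous and nondecreasing in $x$. The root cost $\Lambda_H(x)$ is strictly increasing and unbounded.

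Let $X_H$ be the inverse of $\Lambda_H$, extended by zero below $\Lambda_H(0)$.

The *pattern* of a state labels each parallel node by $\operatorname{sign}(\lambda_{v'}-\lambda_{v''})\in\{-,0,+\}$. It labels each leaf by the segment containing its flow, with segments closed on the left and open on the right. Series nodes have a fixed dummy label.

**Lemma 2.4 (Patterns are polyhedral).** For every labeling $\sigma$, the pairs (toll vector, demand) whose state has pattern $\sigma$ are described by $O(n)$ strict or weak linear inequalities. The state is affine on this set. The inequalities and the affine map are computable in polynomial time.

### 2.3 Bilevel Model

The set $\Theta$ is a nonempty rational polytope given by at most $2n$ inequalities. The objective $F$ is the total travel time $\sum_e y_e\ell_e(y_e)$, or a rational polynomial of degree at most two in $(\theta,y)$. The latter covers toll revenue and the load of a given edge.

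The *number of pieces* of $y^\star$ is the least number of convex sets that cover $\Theta$ and on each of which $y^\star$ is affine.

**Example 2.5 (Parallel links).** Let $k=1$ and take $n$ parallel links with costs $a_ey+b_e(\theta)$. The equilibrium cost is
$$\lambda(\theta)=\max\Big\{\lambda:\sum_e[\lambda-b_e(\theta)]_+/a_e\le1\Big\}.$$
The constraint is jointly convex, so $\lambda(\theta)$ is concave. Link $e$ is therefore used on an interval, namely $\{\lambda>b_e\}$, and $y^\star$ has at most $2n$ kinks.

Our lower bounds use *unit instances*. In these, $\Theta=[0,1]^k$, every latency is $y+t_e$ with $t_e>0$, all tolls are nonnegative on $\Theta$, and $\theta\mapsto\tau(\theta)$ is $1$-Lipschitz. They satisfy the lower-level assumptions of Masiha et al. with growth and smoothness constants $\alpha=L_{f,2}=1$.

## 3 An Exact Algorithm for Stackelberg Control

### 3.1 Clusters and Their Patterns

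A *cluster* is a connected set $Q$ of tree nodes such that at most one child of a node of $Q$ lies outside $Q$. That child, if present, is the *hole*. The *weight* of $Q$ is its number of controlled leaves.

Let $G_Q$ be the subnetwork at the top node of $Q$, with the hole replaced by one edge of cost $y+z$. Define $\mathcal P_Q(\theta)$ as the set of patterns of $G_Q$ over all $z\in\mathbb R$ and all demands $x\ge0$.

A state of a larger cluster, or of the whole network, restricts to a state of $G_Q$: take $z$ to be the hole's cost minus its flow. Its pattern therefore restricts to a member of $\mathcal P_Q(\theta)$.

**Lemma 3.1 (Few patterns).** For every cluster $Q$ and every $\theta$, we have $|\mathcal P_Q(\theta)|=O(n^7)$.

**Lemma 3.2 (Splitting).** Let $Q$ have weight $w$, and let $q\ge1$ be an integer. In polynomial time one can delete fewer than $2q$ nodes so that the rest of $Q$ forms fewer than $4q$ clusters, each of weight at most $w/q$.

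### 3.2 Refining the Parameter Space

Suppose that $Q$ has been split and that the pattern sets of its parts are known. A *candidate* for $Q$ combines one pattern of each part with arbitrary labels on the deleted nodes. By the restriction property, every member of $\mathcal P_Q(\theta)$ is a candidate.

**Algorithm 1 (SP-Stackelberg).** Let $L=\lfloor\log_2(2r/k)\rfloor$.

1. Split the whole tree with $q=k$ to obtain the clusters of level $0$. For $j=1,\dots,L$, split each cluster of level $j-1$ with $q=2$ to obtain level $j$.
2. Compute the pattern sets of level $L$, which do not depend on $\theta$. Start with the single cell $\mathbb R^k$.
3. For $j=L,\dots,1$ and for each current cell:
   - form the candidates $\sigma$ of every cluster $Q$ of level $j-1$;
   - cut the cell by hyperplanes that decide all statements $\sigma\in\mathcal P_Q(\theta)$;
   - on each new cell, keep the candidates for which the statement holds.
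4. On each final cell, form the candidates for the whole tree. For each one, minimize $\Phi$ over the closure of the set of $\theta\in\Theta$ where it is the equilibrium pattern.
5. Return the best point found.

Discarding candidates in Step 3 keeps the lists short: by Lemma 3.1, they return to size $O(n^7)$ after every round.

## 4 Implementing Programs in the Equilibrium

### 4.1 One-Register Programs

A *program* is a finite sequence of instructions acting on one real register $s$:

- a *shift* $s\mapsto s+u(\theta)$, with $u$ rational and affine;
- a *scaling* $s\mapsto\gamma s$, with $\gamma>0$ rational;
- a *bend*, which fixes $s\le0$ and multiplies $s>0$ by a factor $\gamma\in\{1/2,2\}$.

A shift with nonconstant $u$ is a *read*. The *size* of a program is its bit length, and $P(s,\theta)$ denotes its output.

Each map $P(\cdot,\theta)$ is an increasing bijection of $\mathbb R$. Its inverse is a program with the same numbers of instructions and reads.

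**Lemma 4.1 (From programs to networks).** Let $P$ have size $S$ and $R$ reads, and let $p\ge1$ be an integer. In time polynomial in $S$ and $p$, one can construct a unit instance with $n=O(S(S+p))$ edges, at most $2R$ of them controlled, and an edge $e_0$ with the following properties for all $\theta\in[0,1]^k$.

- If $P(0,\theta)\ge0$, then $y^\star_{e_0}(\theta)=0$ and total travel time is at most $2n$.
- If $P(0,\theta)\le-2^{-p}$, then $y^\star_{e_0}(\theta)>0$ and total travel time is at least $8^n$.

### 4.2 Reading Many Digits from One Control

Fix $m\ge2$. For a scalar $\theta\in K_0:=[0,1]$, put $g_1(\theta)=2m\theta$. Recursively, let $K_j$ consist of those $\theta\in K_{j-1}$ for which $g_j(\theta)\in[2a,2a+1]$ for some $a\in\{0,\dots,m-1\}$. Call this $a$ the *digit* $a_j(\theta)$, and on $K_j$ put
$$g_{j+1}=2m(g_j-2a_j).$$
Then $K_d$ is a union of $m^d$ disjoint closed intervals, one for each digit sequence. Their endpoints are multiples of $(2m)^{-d}$.

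**Lemma 4.2 (Digit programs).** For $i\le k$ and $j\le d$, let $h_{ij}:\{0,\dots,m-1\}\to\mathbb Z_{\ge0}$ be a table, and let $t\in\mathbb Z_{\ge0}$. Suppose that all these integers have at most $B$ bits. In time polynomial in $k3^d$, $m$ and $B$, one can construct a program $P$ with at most $3^{d+1}k$ reads such that $P(0,\theta)\le0$ on $[0,1]^k$. Equality holds exactly when
$$\theta\in K_d^k\qquad\text{and}\qquad\sum_{i,j}h_{ij}\big(a_j(\theta_i)\big)=t.$$

The number of reads does not depend on $m$. The uncontrolled edges hold the tables, while $r$ controlled edges suffice for $kd=\Omega(\chi)$ digits.

## 5 Theoretical Analysis

### 5.1 Upper Bound: Correctness and Running Time of Algorithm 1

**Theorem 5.1 (Exact global optimization).** In the model of Section 2, $y^\star$ has at most $n^{O(\chi)}$ pieces. Algorithm 1 returns a global minimizer of $\Phi$ in time $n^{O(\chi)}|I|^{O(1)}$. The implied constants are absolute.

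### 5.2 Lower Bounds: Pieces and Running Time

**Theorem 5.2 (Many pieces).** There are absolute constants $c,C>0$ with the following property. Let $1\le k\le r$, $r\ge18$ and $n\ge r^C$. Some series-parallel unit instance with at most $n$ edges, $k$ controls and at most $r$ controlled edges has at least $n^{c\chi}$ pieces. Its total travel time has at least $n^{c\chi}$ local minimizers, any two of which are separated by a hyperplane on which it is strictly larger.

ETH states that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. Consider two tasks on series-parallel unit instances:

- **(A)** decide whether the leader can bring the equilibrium load of a given edge to zero;
- **(B)** approximate the minimum total travel time within a factor $2^n$.

Theorem 5.1 solves both.

**Theorem 5.3 (The exponent is optimal).** Assume ETH. There are constants $c>0$ and $r_0$ such that the following holds for each of (A) and (B).

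1. For all fixed $r\ge r_0$ and $1\le k\le r$, the task cannot be solved in time $O(|I|^{c\chi(k,r)})$.
2. For every fixed $k\ge1$ and unrestricted $r$, it cannot be solved in time $O(|I|^{ck\log_2|I|})$.

The three theorems are proved in Appendix E.

**One control.** For $k=1$, task (A) is solvable in time $|I|^{O(\log|I|)}$, and under ETH it needs time $|I|^{\Omega(\log|I|)}$. Under ETH it is also not NP-hard, since 3-SAT would then be solvable in quasi-polynomial time.

**Remark 5.4 (Scope).** The hard instances have fixed tolls on uncontrolled edges, and a control may raise some tolls while lowering others. They also use exponentially large numbers, and the positive loads in (A) may be exponentially small. Some high precision is unavoidable: if $\Phi$ is $L_\Phi$-Lipschitz, grid search reaches additive error $\epsilon$ with $(2+L_\Phi\sqrt k/\epsilon)^k$ evaluations. We do not determine the constant in the exponent, and we do not treat capacity controls or several commodities.

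## Appendix A: Related Work

**Tolls on a subset of edges.** Hoefer et al. (2008) prove NP-hardness on general two-commodity networks and give a polynomial algorithm for parallel links with affine latencies. Harks et al. (2015) treat more general latencies on parallel links. In both papers the tolls vary independently, which corresponds to $k=r$.

**Parametric flows and paths.** Tamir (1993) solves quadratic flow problems on series-parallel networks by recursion on the decomposition, as in Proposition 2.3. Klimm and Warode (2022) trace equilibria as the demand varies. Shortest paths with one parameter have $n^{\Theta(\log n)}$ pieces in the worst case (Gusfield, 1980; Carstensen, 1983; Mulmuley and Shah, 2001), even on planar graphs (Gajjar and Radhakrishnan, 2019). On series-parallel graphs they have only $O(n)$ pieces (Correa et al., 2017), so the superpolynomial growth found here is caused by congestion.

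**Techniques.** Refining a parameter space once per round of comparisons follows Mulmuley (1999), and Lemma 3.2 is a standard tree partition. Computing by conjugation goes back to Barrington (1989) and Ben-Or and Cleve (1992). Our digit recursion resembles that of Mulmuley and Shah (2001), which also uses three copies of the previous level, one of them reversed. Grouping items into tables is a standard route to ETH lower bounds; see Pătraşcu and Williams (2010).

## Appendix B: Proofs of Section 2

### B.1 Proof of Proposition 2.3

We use induction on the tree. Leaves and series nodes are immediate.

At a parallel node with subnetworks $H',H''$, the conditions of Definition 2.2 are equivalent to
$$x_{v'}=X_{H'}(\lambda_v),\qquad x_{v''}=X_{H''}(\lambda_v),\qquad x_v=x_{v'}+x_{v''},\qquad \lambda_v\ge\lambda_{\min},$$
where $\lambda_{\min}=\min\{\Lambda_{H'}(0),\Lambda_{H''}(0)\}$. The sum $X_{H'}+X_{H''}$ is a continuous increasing bijection from $[\lambda_{\min},\infty)$ to $[0,\infty)$. This gives existence, uniqueness, continuity and monotonicity.

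The same induction shows that $\lambda_v$ is the least path cost in the subnetwork at $v$, and that every path whose edges all carry flow has this cost. This is Wardrop's condition. ∎

### B.2 Proof of Lemma 2.4

Given $\sigma$, impose the following linear equations. At a leaf, use the affine formula of its labeled segment. At a series node, use Definition 2.2. At a parallel node, require $x_v=x_{v'}+x_{v''}$ and:

- for label $0$, require $\lambda_v=\lambda_{v'}=\lambda_{v''}$;
- for label $-$, require $\lambda_v=\lambda_{v'}$ and $x_{v''}=0$, and symmetrically for label $+$.

By induction, for each real $x_v$ the equations at and below $v$ have a unique solution, and $\lambda_v$ is affine in $x_v$ with positive slope. The whole system therefore has a unique solution, affine in the tolls and the demand. Gaussian elimination computes it.

This solution is a state with pattern $\sigma$ exactly when each leaf flow lies in its segment and each nonzero label has the correct sign. These are $O(n)$ linear inequalities. Conversely, a state with pattern $\sigma$ satisfies the equations. ∎

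## Appendix C: Proofs of Section 3

### C.1 Proof of Lemma 3.1

Fix $\theta$. A *test* of a real quantity is a nondecreasing Boolean function of it.

**Step 1: no hole.** Let the demand of a subnetwork vary. By Proposition 2.3, the label of a leaf is determined by one test of the demand per breakpoint. Consider a parallel node with $\Lambda_{H'}(0)\le\Lambda_{H''}(0)$. Its label is $0$ if $\lambda_v\ge\Lambda_{H''}(0)$ and $-$ otherwise, so one test suffices. The whole tree has fewer than $n$ breakpoints and parallel nodes in total. Hence a cluster without a hole has at most $n$ patterns.

**Step 2: the part without flow.** Now let $v_0,\dots,v_J$ be the path from the hole to the top of $Q$. Let $H_i$ be the subnetwork at the other child of $v_i$, and write $(x_i,\lambda_i)$ for the state at $v_i$. Then $x_0\le\dots\le x_J$.

Fix the first index $i_0$ with $x_{i_0}>0$, taking $i_0=J+1$ if there is none. There are $O(n)$ choices.

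For $i<i_0$, the subnetwork $H_i$ has zero flow and a fixed pattern, and $\lambda_i$ is a nondecreasing function of $z$ alone. The label of each such $v_i$ changes at most twice as $z$ increases. These labels thus have $O(n)$ joint values. By Step 1, the labels of $v_{i_0}$ and $H_{i_0}$, when present, have $O(n)$ further values.

**Step 3: the part with flow.** For $i>i_0$ we have $x_{i-1}>0$. Therefore
$$(x_i,\lambda_i)=\begin{cases}\big(x_{i-1},\ \lambda_{i-1}+\Lambda_{H_i}(x_{i-1})\big)&\text{at a series node},\\[2pt] \big(x_{i-1}+X_{H_i}(\lambda_{i-1}),\ \lambda_{i-1}\big)&\text{at a parallel node}.\end{cases}\tag{1}$$
At a series node, the labels in $H_i$ are determined by tests of $x_i$. At a parallel node, they are determined by tests of $\lambda_i$, as is the label of $v_i$, which is $0$ exactly when $\lambda_i\ge\Lambda_{H_i}(0)$. There are at most $n$ tests, and they do not depend on $z$ or the demand.

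Take two states with the same $i_0$, and let $(\delta x_i,\delta\lambda_i)$ be their difference. Each step of (1) adds to one coordinate a quantity that is zero or has the sign of the other coordinate. Once both coordinates are negative, they stay negative.

Suppose that $\delta x$ is positive and later negative. At the first step where it becomes negative, $\delta\lambda$ must be negative too, so $\delta x$ stays negative afterwards. Thus $(\delta x_i)_{i\ge i_0}$ has no subsequence with signs $+,-,+$. The same holds for $\delta\lambda$.

**Step 4: counting.** Order any three flow tests by their index $i$. By Step 3, the outcomes $(1,0,1)$ and $(0,1,0)$ cannot both occur. Sauer's lemma (1972) says that a family of binary vectors of length at most $n$, in which no three coordinates take all eight values, has at most $1+n+\binom n2$ members. The flow tests therefore have $O(n^2)$ joint outcomes, and so do the cost tests. With the three factors $O(n)$ from Step 2, the total is $O(n^7)$. ∎

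### C.2 Proof of Lemma 3.2

While some node has more than $w/q$ uncovered controlled leaves in its subtree within $Q$, select a lowest such node and declare those leaves covered. Fewer than $q$ nodes are selected. Deleting them leaves components of weight at most $w/q$.

Also select the parent of the hole, if there is a hole, and close the selection under lowest common ancestors. This gives at most $2q-1$ nodes. Deleting them leaves at most $4q-1$ components.

If a child of a node in a component lies outside that component, then it is a selected node. Two such children would have their lowest common ancestor inside the component, contradicting closure. Each component is therefore a cluster. ∎

## Appendix D: Proofs of Section 4

### D.1 Proof of Lemma 4.1

**Step 1: removing scalings.** The two bends are $\max\{s,2s\}$ and $\frac12\min\{s,2s\}$, and they commute with scalings. Append the shift $2^{-p-1}$ and move all scalings to the end, rescaling the shifts accordingly. This gives
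$$P(0,\theta)+2^{-p-1}=\gamma P'(0,\theta),\qquad 2^{-O(S)}\le\gamma\le2^{O(S)}.$$
Here $P'$ has $J\le S+1$ instructions, each a shift, $\max\{s,2s\}$ or $\min\{s,2s\}$. It has $R$ reads. Its shifts are bounded on the cube by some $\Gamma=2^{O(S)}$.

**Step 2: a two-term recurrence.** Put $s_{-1}=s_0=0$ and
$$s_i=s_{i-2}+\tfrac32s_{i-1}+\pi_i.$$
We allow four kinds of step:

- *idle*, with $\pi_i=0$;
- *shift*, with $\pi_i=2^iu(\theta)$, for even $i$;
- *max*, with $\pi_i=\frac52\max\{s_{i-1},0\}$, for odd $i$;
- *min*, with $\pi_i=\frac52\min\{s_{i-1},0\}$, for even $i$.

Set $W_i=2^{-i}(s_i+s_{i-1}/2)$ and $V_i=2^{-i}(s_i-2s_{i-1})$. Direct substitution gives
$$W_i=W_{i-1}+2^{-i}\pi_i,\qquad V_i=-\tfrac14V_{i-1}+2^{-i}\pi_i,\qquad \tfrac54\,2^{-i}s_i=W_i+\tfrac14V_i.$$
An idle step preserves $W$ and divides $|V|$ by four. A shift adds $u(\theta)$ to $W$. A max step adds $\max\{W+V/4,0\}$, so it maps $W$ to $\max\{W,2W\}$ with error at most $|V|/4$. A min step is analogous.

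Run the instructions of $P'$ in order, after one initial idle step if parity requires it. Follow each instruction by $w$ or $w+1$ idle steps, so that the next instruction has the right parity and the final index $T$ is odd.

After $j$ instructions, $\max\{|W|,|V|\}\le3^j\Gamma$ by induction. Hence $|V|\le\zeta:=4^{-w}3^J\Gamma$ before each instruction and at the end. Every instruction is $2$-Lipschitz, so
$$\big|\tfrac54\,2^{-T}s_T-P'(0,\theta)\big|\le2^J\zeta.$$
Choose $w=\Theta(S+p)$ with $2^J\zeta\le2^{-p}/(4\gamma)$. Then $w\le T=O(S(S+p))$, and
$$P(0,\theta)\ge0\ \Rightarrow\ s_T>0,\qquad P(0,\theta)\le-2^{-p}\ \Rightarrow\ s_T\le-2^{-O(T)}.\tag{2}$$

**Step 3: a ladder network.** Let $M=2^{O(T)}$ be an integer bounding all $|s_i|$ and $|\pi_i|$ on the cube. Start with the edge $e_0$, of cost $y$. For $i=1,\dots,T$, attach a block $H_i$ to the current network, in parallel if $i$ is odd and in series if $i$ is even. Each block is one link or two parallel links, as follows. Costs may be negative for now.

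| Step $i$ | Link costs | Response, for $\lambda\ge-M$ or $x\ge0$ |
|---|---|---|
| odd, idle | $\frac23(y-2M)$ | $X(\lambda)=2M+\frac32\lambda$ |
| odd, max | $\frac23(y-2M)$ and $\frac25y$ | $X(\lambda)=2M+\frac32\lambda+\frac52\max\{\lambda,0\}$ |
| even, idle or shift | $\frac32(y-iM)+\pi_i$ | $\Lambda(x)=\frac32(x-iM)+\pi_i$ |
| even, min | $4(y-iM)$ and $\frac{12}5y$ | $\Lambda(x)=\frac32(x-iM)+\frac52\min\{x-iM,0\}$ |

In the last row, the second link is used exactly when $x>iM$, and $\frac14+\frac5{12}=\frac23$.

For $\xi\ge0$, define $f_{-1}=f_0=\xi$ and
$$f_i=f_{i-2}+X_{H_i}(f_{i-1})\quad(i\text{ odd}),\qquad f_i=f_{i-2}+\Lambda_{H_i}(f_{i-1})\quad(i\text{ even}).$$
The odd terms are the flows, and the even terms the costs, of a state with load $\xi$ on $e_0$ and demand $f_T(\xi)$. Conversely, by (1), every state with positive load on $e_0$ has this form.

All block responses are nondecreasing and $4$-Lipschitz. Thus $f_T$ is strictly increasing, unbounded and $5^T$-Lipschitz in $\xi$. By induction, the table gives $f_i(0)=s_i$ for even $i$ and $f_i(0)=s_i+(i+1)M$ for odd $i$.

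Set the demand to $(T+1)M$. If $s_T>0$, no positive $\xi$ produces this demand, so $e_0$ is unused. If $s_T<0$, its load is at least $5^{-T}|s_T|$.

**Step 4: normalization.** Divide the demand and all cost offsets by $(T+1)M$. This divides all loads by the same number and leaves offsets of absolute value at most $4$.

Replace each link of slope $a/b$, in lowest terms, by $b$ parallel paths of $a$ edges of slope one. Put the link's offset on the first edge of each path. Flow splits equally among the paths, so the response is unchanged. The network now has $n$ edges, with $T\le n\le64T+1$.

Each read yields two controlled edges. There are at most $T$ of them, and each offset has gradient norm at most $2/(T+1)$. The offset map is therefore $1$-Lipschitz. By (2), the load of $e_0$ is zero in the first case of the lemma and at least $2^{-Cn}$ in the second, for an absolute integer $C$.

Let $t_{e_0}=2^{(C+3)n}$, and let $t_e=1$ for the other edges. Number the vertices in topological order, and add $(t_{e_0}+4)(j-i)$ to the offset of each edge from vertex $i$ to vertex $j$. Every route gains the same amount, so the equilibrium is unchanged. Every offset is now at least $t_{e_0}$, so each cost splits into the latency $y+t_e$ and a nonnegative toll.

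If $e_0$ is unused, total travel time is $\sum_ey_e(y_e+1)\le2n$. If its load is at least $2^{-Cn}$, total travel time is at least $8^n$. ∎

### D.2 Proof of Lemma 4.2

A continuous rational piecewise-affine function $\psi$ with $J$ breakpoints and slopes in $\{1/2,1,2\}$ is computed by $O(J+1)$ instructions without reads. Indeed, start with its leftmost affine piece. At each breakpoint $\beta$, from left to right, subtract $\psi(\beta)$, apply one or two bends, and add $\psi(\beta)$ back.

Below, compositions and inverses act on the register with $\theta$ fixed.

**Step 1: table lookups.** Consider one scalar control. By induction on $j$, we build two kinds of program.

- The program $A_j$ satisfies $A_j(s,\theta)=s+g_j(\theta)$ for $\theta\in K_{j-1}$ and $|s|\le1$.
- For each integer table $h$ and integer $D\ge\max\{1,\max|h|\}$, the program $U_j[h,D]$ outputs $s+h(a_j(\theta))$ for $\theta\in K_j$ and $|s|\le D$.

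On $K_{j-1}$ we have
$$g_j(\theta)=(2m)^j\theta-2\sum_{i<j}(2m)^{j-i}a_i(\theta).$$
Let $A_j$ run the lookups $U_i$ for $i<j$, with tables $a\mapsto-2(2m)^{j-i}a$ and $D=(2m)^j$, and then shift by $(2m)^j\theta$. During the lookups, the register has absolute value at most $1+2(m-1)\sum_{i<j}(2m)^{j-i}\le D$. So $A_j$ is correct.

For $U_j[h,D]$, put $\eta=1/(16D)$ and define
$$\psi(x)=x+\eta h(a)\quad\text{on }[2a-\tfrac14,\,2a+\tfrac54],\qquad a=0,\dots,m-1.$$
Consecutive intervals are $1/2$ apart, and their displacements differ by at most $1/8$. We can therefore extend $\psi$ to $\mathbb R$ using at most one stretch of slope $2$ or $1/2$ in each gap, and slope one elsewhere. Set
$$U_j[h,D](s)=\eta^{-1}A_j^{-1}\big(\psi(A_j(\eta s))\big).$$
For $\theta\in K_j$ and $|s|\le D$, the point $A_j(\eta s)=g_j+\eta s$ lies in the interval of the digit $a_j$. Hence
$$\psi(A_j(\eta s))=g_j+\eta\big(s+h(a_j)\big)=A_j\big(\eta(s+h(a_j))\big),$$
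because $|\eta(s+h(a_j))|\le1/8$. So $U_j$ is correct.

The program $U_j$ has twice as many reads as $A_j$. It follows that $A_j$ has $3^{j-1}$ reads and $U_j$ has $2\cdot3^{j-1}$. The same recursion gives $O(m3^j)$ instructions. All constants have $O(j\log m+\log D)$ bits.

**Step 2: checks.** Let $Z$ be a finite union of disjoint closed intervals with integer endpoints, possibly a single point. Define $\psi_Z$ as the identity on $Z$, with slope $2$ to the left of $Z$ and slope $1/2$ to its right. In each bounded gap, use slope $1/2$ on the first two thirds and slope $2$ on the last third. Then $\psi_Z$ is continuous and $\psi_Z(x)\le x$, with equality exactly on $Z$.

For any program $A$, call $A^{-1}\circ\psi_Z\circ A$ a *check*. Since $A$ is increasing for every $\theta$, a check never increases the register. It fixes $0$ exactly when $A(0,\theta)\in Z$. A sequence of checks therefore maps $0$ to a nonpositive number, and this number is $0$ exactly when every check fixes $0$.

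**Step 3: the program.** For each control $\theta_i$ and each $j\le d$, use the check with $A=A_j$ and $Z=\bigcup_a[2a,2a+1]$. By induction on $j$, all these checks fix $0$ exactly when $\theta\in K_d^k$.

Add one more check with $Z=\{t\}$. Its program $A$ runs all lookups $U_j[h_{ij},D]$, each on its own control, with $D=1+\sum_{i,j}\max h_{ij}$. On $K_d^k$ it satisfies $A(0,\theta)=\sum_{i,j}h_{ij}(a_j(\theta_i))$.

The first group of checks has $k(3^d-1)$ reads, and the last check has $2k(3^d-1)$. The bound on construction time follows from Step 1. ∎

## Appendix E: Proofs for Section 5

### E.1 Proof of Theorem 5.1

**Step 1: the bottom level.** A cluster of level $L$ has weight at most $r/(k2^L)<1$, so its pattern set does not depend on $\theta$. We compute this set from the bottom of the cluster upwards. At each node, combine the lists of its children in the cluster with a label for the node. Keep the combinations that occur, which Lemma 2.4 lets us decide by linear programming. Lemma 3.1 bounds every list, so this takes polynomial time.

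**Step 2: one round.** Suppose that the pattern sets of level $j$ are constant and known on a cell. Level $j-1$ has $O(n)$ clusters, since they are disjoint. Each has at most seven parts and three deleted nodes, hence $n^{O(1)}$ candidates.

By Lemma 2.4, a candidate $\sigma$ lies in $\mathcal P_Q(\theta)$ exactly when $O(n)$ linear inequalities in $(\theta,z,x)$ have a solution $(z,x)$. Two Fourier–Motzkin eliminations turn this into $O(n^4)$ strict or weak linear inequalities in $\theta$. These depend only on $Q$ and $\sigma$, so their bit lengths are polynomial in every round.

The cell is thus cut by $N=n^{O(1)}$ hyperplanes. Such an arrangement has at most $\sum_{i\le k}2^i\binom Ni\le(2N+1)^k$ faces of all dimensions. We enumerate those meeting the cell by inserting one hyperplane at a time and testing feasibility. The pattern sets of level $j-1$ are constant on each new cell. After $L$ rounds there are $n^{O(kL)}$ cells.

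**Step 3: the whole tree.** The first split has $O(k)$ parts and $O(k)$ deleted nodes, so each final cell has $n^{O(k)}$ candidates. We obtain a list of $n^{O(k(L+1))}=n^{O(\chi)}$ labelings that contains every equilibrium pattern. By Lemma 2.4, each pattern occurs on a convex set on which $y^\star$ is affine. This bounds the number of pieces.

**Step 4: optimization.** The equilibrium minimizes a strongly convex potential whose linear term is affine in $\theta$, so $y^\star$ is continuous. Hence $\Phi$ is a known quadratic on the closure of each nonempty pattern region in $\Theta$. That closure is a polytope with $O(n)$ constraints.

For each set of at most $k$ constraints, use linear programming to look for a point of the polytope at which they are tight and the gradient of the quadratic lies in the span of their normals. Any two such points have the same value, since both gradients are orthogonal to their difference. A global minimizer satisfies these conditions for a basis of its tight constraints. Thus $n^{O(k)}$ linear programs per region suffice. ∎

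### E.2 The Hard Instances

**Parameters.** Given $k\le r$ and $r\ge18$, put
$$k'=\min\{k,\lfloor r/18\rfloor\},\qquad d=\big\lfloor\log_3\big(r/(6k')\big)\big\rfloor\ge1.$$
We use $k'$ controls and let the others have no effect. For an absolute constant $c_1>0$,
$$k'd\ \ge\ c_1\chi\ \ge\ c_1\log_2(2r).\tag{3}$$
If $k'=k$, the first inequality follows from $r/k\ge18$. Otherwise it follows from $k'\ge r/36$ and $\chi\le2r$. The second follows from $(2r/k)^k\ge(2r/k)2^{k-1}\ge2r$.

**A gap.** Let $P$ be the program of Lemma 4.2 on $k'$ controls, and let $S$ be its size. Let $\Omega$ be the cube, or a slice $\{\theta_i=\mu\}$ of it where $\mu$ has $O(S)$ bits. We claim that, for some $p=O(S^2)$,
$$P(0,\cdot)<0\text{ on }\Omega\quad\Longrightarrow\quad P(0,\cdot)\le-2^{-p}\text{ on }\Omega.\tag{4}$$
Fix a branch of every bend. The points of $\Omega$ weakly consistent with these choices form a polytope on which $P(0,\cdot)$ is affine. All coefficients have $O(S)$ bits over a common denominator. The maximum is attained at a vertex. Since $k'\le S$, Cramer's rule shows that its value has $O(S^2)$ bits. This proves (4).

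**The network.** Apply Lemma 4.1 with this $p$. The result has at most $2\cdot3^{d+1}k'\le r$ controlled edges. Its input length and construction time are at most $(rmB)^{C_1}$, for an absolute constant $C_1$.

### E.3 Proof of Theorem 5.2

Take zero tables, $t=0$ and $B=1$. Put $C=2C_1$ and $m=\lfloor n^{1/C}\rfloor\ge r$. The network has $n'\le(rm)^{C_1}\le n$ edges, and $P(0,\cdot)$ vanishes exactly on $K_d^{k'}$.

In each of the $k'$ coordinates, slice the cube at the midpoints of the gaps between consecutive intervals of $K_d$. These midpoints have $O(d\log m)=O(S)$ bits. We obtain $m^{k'd}$ boxes, and we choose a point of $K_d^{k'}$ in each.

At the chosen points, $e_0$ is unused and total travel time is at most $2n'$. On the slices, (4) and Lemma 4.1 show that $e_0$ is used and total travel time is at least $8^{n'}$.

If two chosen points lay in one convex piece, $y^\star_{e_0}$ would vanish on the segment between them. That segment crosses a slice, a contradiction. So there are at least $m^{k'd}$ pieces. Also, the minimum of total travel time over each closed box is attained off the slices, and is therefore a local minimum on $\Theta$.

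Finally, $m\ge n^{1/(2C)}$, so (3) gives $m^{k'd}\ge n^{c_1\chi/(2C)}$. ∎

### E.4 Proof of Theorem 5.3

Under ETH, there is $\delta>0$ such that 3-SAT with $\nu$ variables and $\mu$ clauses cannot be solved in time $O(2^{\delta(\nu+\mu)})$ (Impagliazzo et al., 2001). The textbook reduction to Subset Sum produces $2(\nu+\mu)$ numbers with $\nu+\mu$ decimal digits. Hence, for some $c_0>0$, Subset Sum on $N$ numbers of $O(N)$ bits cannot be solved in time $O(2^{c_0N})$.

**The reduction.** Pad the numbers with zeros and divide them into $k'd$ groups of $b=\lceil N/(k'd)\rceil$ numbers. Put $m=2^b$. Let $h_{ij}(a)$ be the sum of the subset of group $(i,j)$ encoded by $a$, and let $t$ be the target. Then $B=O(N)$.

Every choice of digits occurs in $K_d^{k'}$. So $P(0,\cdot)$ has a zero exactly when the Subset Sum instance has a solution. If it has one, the leader can empty $e_0$ and obtain total travel time at most $2n$. If not, (4) and Lemma 4.1 show that $e_0$ is always used and total travel time is always at least $8^n>2^n\cdot2n$. Either task, (A) or (B), therefore decides Subset Sum.

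**Part 1.** For fixed $k$ and $r$, the input length and construction time are at most $2^{C_1N/(k'd)}N^{O(1)}$. By (3), we can choose $r_0$ so that $C_1/(k'd)\le c_0/2$ whenever $r\ge r_0$. Again by (3), an algorithm with running time $O(|I|^{c\chi})$ would take time $2^{cC_1N/c_1}$ times a polynomial in $N$. For $c\le c_0c_1/(2C_1)$, this contradicts ETH.

**Part 2.** For fixed $k$, take $d=\lceil\sqrt{N/k}\,\rceil$ and $r=6k3^d$. Then $k'=k$ and $b\le d$. For large $N$, the input length and construction time are at most $2^{C_2d}$, with $C_2$ absolute, and $kd^2\le2N$. An algorithm with running time $O(|I|^{ck\log_2|I|})$ would take time $O(2^{2cC_2^2N})$. For $c\le c_0/(4C_2^2)$, this again contradicts ETH. ∎
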